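# What the Kernel Generalised Variance Measures: The Mutual Information of Unlinked Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel generalised variance (KGV) was proposed as a substitute for the mutual information, with a justification that applies to two nearly independent variables. We give an exact relation, valid for any number of variables and arbitrarily far from independence. Draw $m$ records of $n$ variables, and forget which values belong to the same record. When the population KGV is finite, the Shannon mutual information among the $n$ unlinked samples converges to the KGV plus the logarithm of the order of a finite abelian group, if and only if the density ratio of every $k\ge 3$ of the variables satisfies a weak $L^{k/(k-1)}$ condition. Otherwise a third, explicit term appears. It gives the excess information up to constant factors in general, and with constant one under two regularity conditions. We also obtain the limit law of the associated multidimensional permanent, and express the kernel mutual information and the Hilbert-Schmidt criterion through Shannon information.

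**Keywords:** independence, kernel generalised variance, mutual information, broken sample, covariance operator, permanent

## 1. Introduction

Several kernel measures of dependence are log determinants built from covariances between functions of the variables. The first was the kernel generalised variance of Bach and Jordan (2002). Gretton et al. (2005) added the kernel mutual information (KMI), and related both to the mutual information through a second order expansion about independence. They asked what these statistics converge to, and how their link with the mutual information extends beyond two variables.

There is an obvious obstacle. The determinants depend only on pairwise marginals, so they vanish for pairwise independent variables, whose mutual information can be arbitrarily large. We show that the link is restored, and becomes an identity, when the mutual information is measured between *samples whose pairing has been lost*. Writing $I_m$ for this information at sample size $m$, our main result is the expansion

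$$I_m\;\approx\;\mathrm{KGV}+\log|G|+\Psi_m ,$$

whose terms are described in Table 1.

| Term | Origin | Depends on |
|---|---|---|
| KGV | Gaussian fluctuations of the empirical marginals | pairwise marginals |
| $\log\lvert G\rvert$ | congruences obeyed by every record | the support of the law |
| $\Psi_m$ | rare records that stand out among accidental combinations | tails of the densities of three or more variables |

Table 1: The three sources of information in unlinked samples.

Two unlinked samples form the *broken sample* of DeGroot et al. (1971), and the closest earlier work concerns this case. Bai and Hsing (2005) computed the second moment of the likelihood ratio. Jiao et al. (2025) determined when dependence is detectable, and studied the limiting power. The two-variable case of our limit follows quickly from these results, and we claim no novelty for it. The two-variable determinant also occurs as the mutual information of Gaussian processes (Baker, 1970), as a dependence measure (Hu and Príncipe, 2022), and in the asymptotics of permanents (McCullagh, 2014; Tripathi, 2026). For several samples, Wang and Hu (2026) study recovery of the links, which requires dependence that grows with $m$.

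With three or more variables the last two terms in Table 1 arise, and the second moment can be infinite even for Gaussian data. We use instead an entropy argument descended from those of Radhakrishnan (1997) and Linial and Luria (2014). Revealing all the links one at a time, as in those arguments, loses a term of order $\log m$, which would swamp the limit. We reveal only the exceptional records, in an order that keeps the loss small.

Section 2 defines the quantities involved. Section 3 contains the main result, Theorem 6, and the criterion for convergence, Corollary 7. Section 4 gives examples and consequences for kernel statistics. The longer proofs are in Appendix A.

## 2. Unlinked Samples and Three Dependence Functionals

We define $I_m$ in Section 2.1, the population KGV in Section 2.2, and the remaining two terms in Section 2.3.

Throughout, $X=(X_1,\dots,X_n)$ has law $P$ on a product of standard Borel spaces $\mathcal X_i$. Its marginals are $P_i$, and $Q=\prod_iP_i$. For $S\subseteq[n]$ we write $P_S$ and $Q_S$ for the marginals on $S$. When $P\ll Q$ we set

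$$p_S=\frac{dP_S}{dQ_S},\qquad p=p_{[n]},\qquad u_S=\frac{p_S}{m^{|S|-1}},\qquad \ell_S=\log(1+u_S).$$

Expectations are under $P$ unless indicated. The law is fixed as $m\to\infty$, and $C$ denotes constants depending only on $n$.

### 2.1 The Mutual Information of Unlinked Samples

Let $X^1,\dots,X^m$ be independent *records* with law $P$. The $i$th *file* is the multiset $\hat X_i=\{X_i^1,\dots,X_i^m\}$.

**Definition 1 (Unlinked information)**
$$I_m=I_m(P)=D_{\mathrm{KL}}\Big(\mathrm{law}(\hat X_1,\dots,\hat X_n)\,\Big\|\,\prod_i\mathrm{law}(\hat X_i)\Big).$$

Thus $I_1$ is the usual mutual information of $n$ variables, and $I_m\le mI_1$. We put $I_0=0$.

A *candidate* on $S$ is a choice of one entry from each file $i\in S$. A *matching* divides all the entries into $m$ candidates on $[n]$. If the files are listed in independent random orders and $P\ll Q$, their density with respect to $Q^{m}$ is a normalised multidimensional permanent,

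$$L_m=(m!)^{1-n}Z,\qquad Z=\sum_{\text{matchings }\sigma}\ \prod_{e\in\sigma}p(e),\tag{1}$$

and $I_m=\mathbf E\log L_m$. Grouping candidates according to which coordinates come from the same record shows that their mean measure has $Q_S$-density at most

$$m^{|S|}\sum_{\text{partitions }\pi\text{ of }S}\ \prod_{R\in\pi}u_R,\qquad\text{where }u_{\{i\}}=1.\tag{2}$$

### 2.2 The Population KGV

On the direct sum of the spaces of centred functions in $L^2(P_i)$, define the self-adjoint operator $V$ by

$$\langle f,Vf\rangle=\sum_{i\ne j}\mathrm{cov}\big(f_i(X_i),f_j(X_j)\big).$$

Its spectrum lies in $[-1,n-1]$. It is Hilbert-Schmidt exactly when every pair has a density $p_{ij}\in L^2(Q_{ij})$. Its off-diagonal blocks then have kernels $p_{ij}-1$. Let $g(y)=y-\log(1+y)$.

**Definition 2 (Population KGV)** *If $V$ is Hilbert-Schmidt with eigenvalues $\lambda_k>-1$, then*
$$\mathrm{KGV}(P)=-\tfrac12\log{\det}_2(I+V)=\tfrac12\sum_kg(\lambda_k).$$
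*Otherwise $\mathrm{KGV}(P)=\infty$.*

In finite dimensions $V$ has trace zero, so this is $-\frac12\log\det(I+V)$. For two variables with canonical correlations $\rho_k$, it is $-\frac12\sum_k\log(1-\rho_k^2)$. The regularised determinant $\det_2$ is continuous in Hilbert-Schmidt norm (Simon, 2005, Chapter 9).

A *quantisation* $A=(A_1,\dots,A_n)$ consists of finite-valued functions $A_i=A_i(X_i)$. We write $I_m(A)$, $\mathrm{KGV}(A)$, and so on for the functionals of its law.

**Lemma 3 (Quantisation)** *Along any refining sequence of quantisations that generates the Borel sets, $\mathrm{KGV}(A)\to\mathrm{KGV}(P)$.*

**Proof** The operator of $A$ is $\Pi V\Pi$, where the projections $\Pi$ increase to the identity. If $V$ is Hilbert-Schmidt, use the continuity of $\det_2$. If not, then $\|\Pi V\Pi\|_{\mathrm{HS}}\to\infty$, and $g(y)\ge y^2/C$ on $(-1,n-1]$. ■

### 2.3 The Character Group and the Tail Functional

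**Definition 4 (Character group)** *A character of $P$ is a tuple of measurable maps $\chi_i$ from $\mathcal X_i$ to the unit circle, each with finitely many values, such that $\prod_i\chi_i(X_i)$ is almost surely constant. We identify tuples whose components agree almost surely up to constant factors. The resulting abelian group is $G=G(P)$.*

This group is trivial if $p>0$ almost everywhere under $Q$. On finite alphabets, characters correspond to the abelian embeddings of Bhangale et al. (2022).

**Definition 5 (Tail functional)** *Let $\psi(u)=\int_0^1\log(1+tu)\,dt=(1+1/u)\log(1+u)-1$. Then*
$$\Psi_{m,S}=m\,\mathbf E\,\psi(u_S),\qquad \Psi_m=\sum_{|S|\ge3}\Psi_{m,S}.$$

The term $\Psi_{m,S}$ is the KL divergence between Poisson processes with intensities $m^{|S|}Q_S+mP_S$ and $m^{|S|}Q_S$. It measures how visible the true records are among the accidental candidates. By concavity, $\ell_S/2\le\psi(u_S)\le\ell_S$. In particular $\Psi_m$ is finite when $I_1$ is finite.

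## 3. The KGV and the Mutual Information

We state the main theorem in Section 3.1. Section 3.2 proves it for bounded densities. The general upper and lower bounds follow in Sections 3.3 and 3.4.

### 3.1 The Main Result

Write $J(P)=\mathrm{KGV}(P)+\log|G(P)|$ and $\Omega_{R,S}=m\,\mathbf E\min(\ell_R,\ell_S)$. The last part of the theorem uses two conditions.

- **(U)** For each $i$, $\operatorname{ess\,sup}P(p>M\mid X_i)\to0$ as $M\to\infty$.
- **(S)** $\Omega_{R,S}=o(1+\Psi_m)$ for all distinct $R,S$ of size at least three.

Condition (U) says that no single coordinate predicts a very large density. Condition (S) says that different terms of $\Psi_m$ do not count the same records. It is vacuous for three variables, and holds whenever one term of $\Psi_m$ dominates the others.

**Theorem 6 (The information in unlinked samples)**

*(a) For every $P$, $\liminf I_m\ge J(P)$. If $I_1=\infty$, then $I_m=\infty$ for all $m\ge1$.*

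*(b) Suppose that $\mathrm{KGV}(P)$ and $I_1$ are finite. Then $G$ is finite and, for a constant $c_n>0$ depending only on $n$,*
$$c_n\Psi_m-o(1)\;\le\;I_m-\mathrm{KGV}(P)-\log|G|\;\le\;2\Psi_m+o(1+\Psi_m).$$

*(c) If in addition (U) and (S) hold, then*
$$I_m=\mathrm{KGV}(P)+\log|G|+\Psi_m+o(1+\Psi_m).$$

By part (a), $I_m\to\infty$ for every law excluded from part (b). For the remaining laws we have the following criterion.

**Corollary 7 (When the KGV gives the limit)** *Suppose that $\mathrm{KGV}(P)$ and $I_1$ are finite. Then $I_m\to\mathrm{KGV}(P)+\log|G|$ if and only if*
$$P(p_S>t)=o\big(t^{-1/(|S|-1)}\big)\quad\text{as }t\to\infty,\quad\text{for all }|S|\ge3.\tag{3}$$
*The sequence $I_m$ is bounded if and only if (3) holds with $O$ in place of $o$. A sufficient condition for (3) is $p_S\in L^{|S|/(|S|-1)}(Q_S)$ for all $|S|\ge3$.*

**Proof** Put $d=|S|-1\ge2$ and $f(t)=t^{1/d}P(p_S>t)$. Then
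$$\psi(1)f(m^d)\le\Psi_{m,S}\le m\,\mathbf E\ell_S=\int_0^\infty\frac{f(zm^d)}{z^{1/d}(1+z)}\,dz.$$
Both equivalences follow from Theorem 6(b), monotonicity of the tail, and dominated convergence. The sufficient condition says that $\mathbf E\,p_S^{1/d}<\infty$, which implies (3). ■

### 3.2 Finite Alphabets and Bounded Densities

The group enters through the lattice local limit theorem.

**Lemma 8 (Finite alphabets)** *For every quantisation, $I_m(A)\to J(A)$. This limit is finite if $\mathrm{KGV}(A)$ is finite.*

The proof is in Appendix A.1.

**Proof of Theorem 6(a)** Data processing gives $\liminf I_m\ge J(A)$. Choose $A$ so that any prescribed finite set of characters factors through it, and then refine it as in Lemma 3. This shows $\sup_AJ(A)\ge J(P)$.

For the second claim, the law of the shuffled files dominates $(m!)^{1-n}P^m$. Hence $I_m=\infty$ unless $P\ll Q$. If $P\ll Q$, keeping only the true matching in (1) gives $I_m\ge mI_1-(n-1)\log m!$. ■

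We next bound the information lost by quantising. Let $\hat X_{<i}=(\hat X_1,\dots,\hat X_{i-1})$. Let $\hat Y_i$ be the file of the vector $Y_i=(X_j)_{j\ne i}$, whose coordinates remain linked to one another.

**Lemma 9 (Loss under quantisation)**
$$m\sum_iI\big(X_i^1;\hat X_{<i}\mid A_i^1\big)\;\le\;I_m-I_m(A)\;\le\;\sum_iI\big(\hat X_i;\hat Y_i\mid\hat A_i\big).$$

**Proof** Replace $\hat X_i$ by $\hat A_i$ for $i=n,n-1,\dots,1$ in turn. Step $i$ lowers the information by $I(\hat X_i;\text{other current files}\mid\hat A_i)$. Those files are functions of $\hat Y_i$, which gives the upper bound.

They also include $\hat X_{<i}$. By exchangeability, $I(\hat X_i;\hat X_{<i}\mid\hat A_i)$ is unchanged when $\hat X_i$ and $\hat A_i$ are replaced by the ordered samples. Given all the labels $A_i^j$, the entries $X_i^j$ are independent, so their joint information about $\hat X_{<i}$ is at least the sum of their separate informations. Finally, the other labels are independent of $X_i^j$, so removing them from the conditioning cannot increase the $j$th term. ■

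The upper bound in Lemma 9 involves only two files at a time, and can be controlled by the second moment formula of Bai and Hsing.

**Lemma 10 (Bounded densities)** *If $p$ is bounded and $\mathrm{KGV}(P)<\infty$, then $I_m\to J(P)<\infty$.*

The proof is in Appendix A.2.

### 3.3 The Upper Bound

We reduce to Lemma 10 by removing the records that lie in a set $T$ with $\beta=P(T^c)>0$. Let $s$ be a measurable function on $T$ with non-negative integer values. Give a record the *time* $\tau=s(X)+U$ if $X\in T$, where $U$ is independent and uniform on $(0,1)$. Otherwise put $\tau=0$. Define

$$F_{S,t}=P(\tau\le t\mid X_S),\qquad D_t=\prod_{|S|\ge2}\left(1+\frac{u_SF_{S,t}}{\prod_{i\in S}F_{i,t}}\right).$$

The conditional law of $\tau$ has no atom away from zero. The probability integral transform therefore gives

$$\mathbf E\big[1_T\,\varphi(F_{S,\tau})\mid X_S\big]=\int_{F_{S,0}}^1\varphi(z)\,dz.\tag{4}$$

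**Lemma 11 (Removal inequality)** *Suppose $I_1<\infty$. Let $P'=P(\cdot\mid T^c)$ and $N\sim\mathrm{Bin}(m,\beta)$. For every $m$,*
$$I_m(P)\le\mathbf E\,I_N(P')+m\,\mathbf E\big[1_T\log D_\tau(X)\big].$$

This is proved in Appendix A.3. To use it, we must choose $T$ and $s$ so that the denominators in $D_t$ do no harm. Below, $B$ is a subset of the disjoint union of the $\mathcal X_i$, and statements about points hold almost everywhere.

**Lemma 12 (Choice of the removed set)** *Suppose that $\mathrm{KGV}(P)$ and $I_1$ are finite, and let $0<\varepsilon\le1/2$. For every large integer $M$ there is a set $B$, whose points carry levels in $\{0,1,\dots\}$, such that*
$$T=\{p>M\}\cup\{\text{some coordinate lies in }B\}$$
*has the following properties.*

1. *If $y\notin B$, then $P(T\mid X_i=y)\le\varepsilon$.*
2. *Given $X_i=y\in B$, with probability at least $1-\varepsilon$ every other coordinate is outside $B$ or has a lower level than $y$.*
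3. *The law $P'$ has a bounded density with respect to the product of its own marginals. As $M\to\infty$, we have $P(T)\to0$ and $J(P')\to J(P)<\infty$.*
4. *Under (U), $B$ is null for large $M$.*

The proof is in Appendix A.4.

**Proof of the upper bounds in Theorem 6** Attach to each coordinate an independent mark, uniform on $\{1,\dots,q\}$. This changes neither the informations nor the densities $p_S$. A point of $B$ receives the rank $q\cdot\text{level}+\text{mark}$, and all other points receive rank zero. Let $s(X)$ be the largest rank in the record.

Consider a record in $T$, with time $\tau=s+U$.

- If coordinate $i$ is outside $B$, or has rank below $s$, then $F_{i,\tau}\ge1-\varepsilon$ by properties 1 and 2.
- If coordinate $i$ has rank $s\ge1$, then $F_{i,\tau}\ge(1-\varepsilon)U$ by property 2. Moreover $F_{S,\tau}\le U$ for every $S\ni i$.

Put $c=(1-\varepsilon)^{-n}$. Unless two coordinates share a positive rank, the factors $U$ cancel and $D_\tau\le\prod_S(1+cu_S)$. A tie has probability at most $n^2/q$, is independent of $U$, and multiplies this bound by at most $U^{-n2^n}$. Letting $q\to\infty$ for fixed $m$ in Lemma 11 gives

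$$I_m\le\mathbf E\,I_N(P')+c\sum_{i<j}\mathbf E[1_Tp_{ij}]+c\sum_{|S|\ge3}m\,\mathbf E\ell_S.\tag{5}$$

The last term is at most $2c\Psi_m$. Under (U) the set $B$ is null, so $D_\tau\le\prod_S(1+cu_SF_{S,\tau})$. By (4), the last term of (5) can then be replaced by $c\Psi_m$.

By Lemma 10, the first term of (5) tends to $J(P')$ as $m\to\infty$. The second tends to zero as $M\to\infty$, because $\mathbf Ep_{ij}<\infty$. Taking $\varepsilon$ small and then $M$ large proves both upper bounds. Property 3 shows that $G$ is finite. ■

### 3.4 The Lower Bound

By Lemma 9, it suffices to bound what one entry reveals about the earlier files.

**Lemma 13 (One entry against the earlier files)** *Suppose that $\mathrm{KGV}(P)$ and $I_1$ are finite. Fix a quantisation $A$, an index $i$, and a family $\mathcal S$ of sets of size at least three with largest element $i$. Let $\varepsilon>0$ be sufficiently small in terms of $n$. Suppose $\theta\in(0,1]$ satisfies, for all large $m$,*
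$$\theta\,P(u_S\ge1/m\mid X_i)\le\varepsilon\quad\text{almost surely, for all }S\in\mathcal S.\tag{6}$$
*Then*
$$m\,I\big(X_i^1;\hat X_{<i}\mid A_i^1\big)\ge\theta\,(1-C\varepsilon^{1/5})\sum_{S\in\mathcal S}\Psi_{m,S}-C_\varepsilon\sum_{S\in\mathcal S}\sum_R\Omega_{R,S}-o(1).$$
*Here $R\ne S$ ranges over the members of $\mathcal S$ and the subsets of $S$ of size at least three. The constant $C_\varepsilon$ depends only on $n$ and $\varepsilon$.*

The proof is in Appendix A.5.

**Proof of the lower bounds in Theorem 6** For (b), fix $\varepsilon$ with $C\varepsilon^{1/5}\le1/2$, and take $\theta=\varepsilon$ and $\mathcal S=\{S\}$. Since $\Omega_{R,S}\le2\Psi_{m,R}$, Lemmas 9 and 13 give
$$\Psi_{m,S}\le C\big(I_m-I_m(A)\big)+C\sum_{R\subsetneq S,\ |R|\ge3}\Psi_{m,R}+o(1).$$
Induction on $|S|$ yields $I_m-I_m(A)\ge c_n\Psi_m-o(1)$. Hence $\liminf(I_m-c_n\Psi_m)\ge J(A)$ for every $A$, and $\sup_AJ(A)\ge J(P)$.

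For (c), note that $u_S\ge1/m$ implies $p_S\ge m$. By Markov's inequality under $Q$,
$$P(p_S\ge m\mid X_i)\le P(p>M\mid X_i)+M/m.$$
Thus (U) gives (6) with $\theta=1$. For each $i$, let $\mathcal S$ contain all eligible sets, and sum over $i$. Using (S),
$$I_m-I_m(A)\ge(1-C\varepsilon^{1/5})\Psi_m-o(1+\Psi_m).$$
Since $\varepsilon$ and $A$ are arbitrary, the theorem is proved. ■

## 4. Examples and Consequences

We first exhibit each term of the expansion on its own. We then describe the likelihood ratio, and return to statistics computed from Gram matrices.

### 4.1 Three Examples

**Gaussian variables.** Let $X$ be Gaussian with nonsingular correlation matrix $\Sigma$. Then $p_S\in L^r(Q_S)$ exactly when the largest eigenvalue of $\Sigma_S$ is below $r/(r-1)$. At the exponent of Corollary 7 this threshold is $|S|=\operatorname{tr}\Sigma_S$, so the condition always holds. The group is trivial, and Hermite polynomials decompose $I+V$ into the entrywise powers $\Sigma^{\circ k}$. Therefore
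$$I_m\longrightarrow-\frac12\sum_{k\ge1}\log\det\Sigma^{\circ k}.$$
The first term of the series is $I_1$. Note that $\mathbf E_QL_m^2$ is infinite as soon as $\Sigma$ has an eigenvalue of at least two.

**A group operation.** Let $X_1,X_2$ be independent and uniform on a finite group $\Gamma$, and let $X_3=X_1X_2$. The KGV is zero. A character normalised at the identity has $\chi_1=\chi_2=\bar\chi_3$ equal to a homomorphism. So $I_1=\log|\Gamma|$, while
$$I_m\to\log\big|\Gamma/[\Gamma,\Gamma]\big|.$$
The same factor occurs in the count of transversals of a multiplication table (Eberhard et al., 2022).

**A singular density.** On $[0,1)^3$ let $p(x)=(1-a)\{x_1+x_2+x_3\}^{-a}$, where braces denote the fractional part and $0<a<1$. The variables are pairwise independent, the group is trivial, and (U) holds. With $\alpha=(1-a)/a$ we have $P(p>t)=\min\{1,((1-a)/t)^\alpha\}$.

For $a<2/3$, Corollary 7 gives $I_m\to0$. For $a\ge2/3$, Theorem 6(c) and the identity $\Psi_m=m\int_0^\infty\psi'(z)P(p>zm^2)\,dz$ give
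$$I_m\sim\frac{\pi(1-a)^\alpha}{(1+\alpha)\sin\pi\alpha}\;m^{1-2\alpha}.$$
At the transition $a=2/3$, the information converges to $2\pi/(3\sqrt3)$.

### 4.2 The Likelihood Ratio

**Corollary 14 (The spectrum determines the limit)** *Suppose that $\mathrm{KGV}(P)$ and $I_1$ are finite, and that (3) holds. Then, in distribution under $P$,*
$$\log L_m\longrightarrow\mathrm{KGV}(P)+\log|G|+\frac12\sum_k\lambda_k(\xi_k^2-1),$$
*where the $\xi_k$ are independent standard Gaussians. If two such laws have the same pairwise marginals and trivial groups, the total variation distance between the laws of their unlinked samples tends to zero.*

**Proof** Take a generating sequence of quantisations through which all characters factor. Let $L_m^A$ be the likelihood ratio of the quantised files. Then
$$\mathbf E\log(L_m/L_m^A)=I_m-I_m(A)\to J(P)-J(A),$$
which is arbitrarily small. Since $\mathbf E(L_m^A/L_m)\le1$, the ratio $L_m/L_m^A$ is correspondingly close to one in probability.

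By the local limit theorem (7) below, $\log L_m^A$ converges in law to $\log|G|$ plus the log likelihood ratio of $\mathcal N(0,I+\Pi V\Pi)$ against $\mathcal N(0,I)$. This is the stated expression for $A$. Its Gaussian quadratic form is $L^2$-continuous in the Hilbert-Schmidt norm, which proves the first claim.

By Pinsker's inequality, the files are close in total variation to those obtained by drawing the cell counts and then filling each cell independently from the marginals. For the two laws in the second claim, the counts have the same mean, covariance and lattice. Their distance tends to zero by (7) and tightness. ■

### 4.3 The Empirical KGV, the KMI, and the Hilbert-Schmidt Norm

Take bounded kernels whose reproducing kernel Hilbert spaces are separable and dense in $L^2(P_i)$. From a linked sample of size $m$, form the empirical covariance operators $\hat C_{ij}$. The empirical KGV is $-\frac12\log\det(I+\hat V)$, where $\hat V$ has zero diagonal blocks and
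$$\hat V_{ij}=(\hat C_{ii}+\varsigma I)^{-1/2}\hat C_{ij}(\hat C_{jj}+\varsigma I)^{-1/2}.$$

Fukumizu et al. (2008, Theorem 5) prove that $\hat V_{ij}$ converges in probability, in Hilbert-Schmidt norm, to the normalised cross-covariance operator. They require that this operator be Hilbert-Schmidt, that $\varsigma\to0$, and that $m\varsigma^3\to\infty$. The isometries $C_{ii}^{1/2}f\mapsto f-\mathbf Ef$ identify the limit with our $V$. Thus, under the hypotheses of Corollary 14, the empirical KGV consistently estimates $\lim I_m-\log|G|$.

The KMI uses unnormalised covariances, and corresponds to unlinked samples observed through noise. Let $\kappa_i(x,\cdot)$ be probability densities on $[0,1]$, all bounded by $\bar\kappa$. Use the kernels $k_i(x,x')=\int\kappa_i(x,y)\kappa_i(x',y)\,dy$. Let $\mathcal C$ have the cross-covariance operators $C_{ij}$ as its off-diagonal blocks, and zero diagonal blocks.

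**Corollary 15 (The KMI as a Shannon information)** *Let $P$ be arbitrary and $\nu>\bar\kappa^2$. Given $X$, draw $\tilde X_1,\dots,\tilde X_n$ independently, with densities $1+\nu^{-1/2}\big(\kappa_i(X_i,\cdot)-\mathbf E\kappa_i(X_i,\cdot)\big)$. Then*
$$\lim_mI_m(\tilde X)=-\tfrac12\log{\det}_2(I+\mathcal C/\nu),\qquad\lim_{\nu\to\infty}2\nu^2\lim_mI_m(\tilde X)=\sum_{i<j}\|C_{ij}\|_{\mathrm{HS}}^2.$$

**Proof** The marginals of $\tilde X$ are uniform, and its density is bounded above and away from zero. So its KGV is finite and its group is trivial. Its operator has kernels $\nu^{-1}\mathrm{cov}(\kappa_i(X_i,y),\kappa_j(X_j,y'))$, which represent $C_{ij}/\nu$. Apply Lemma 10, and then use $g(y)\sim y^2/2$. ■

The first limit is the population form of the multivariate KMI at scale $\nu$. Gretton et al. (2005) choose the scale from the minimum of a density estimate. That choice is generally smaller, and the corollary does not cover it.

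## 5. Conclusions and Outlook

We summarise the results in Section 5.1, and list what remains open in Section 5.2.

### 5.1 Conclusions

A finite multivariate KGV is the information that survives the loss of record linkage, precisely when there are no characters and the tail condition (3) holds. In that regime, its dependence on pairwise marginals alone is shared by the unlinked data themselves. Dependence of higher order survives only through congruences or through rare conspicuous records, and Theorem 6 quantifies both.

### 5.2 Directions for Future Study

Without (U) and (S), we have determined the excess information only up to constant factors. When the KGV is infinite, we show that $I_m$ diverges but give no rate. We also expect an additional infinitely divisible term in Corollary 14 when $\Psi_m$ has a positive finite limit, and have not proved this.

## Appendix A. Proofs

This appendix proves Lemmas 8 and 10–13.

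### A.1 Proof of Lemma 8

Discard symbols of probability zero. Encode each $A_i$ by the indicators of all but one of its symbols, and concatenate these into a vector in $\mathbb Z^d$ with covariance $\Sigma$. The files are equivalent to the sum $S_m$ of $m$ copies of this vector.

Let $\Lambda$ be the lattice generated by differences of support points. Normalise characters to equal one at the omitted symbols. They are then exactly the homomorphisms from $\mathbb Z^d/\Lambda$ to the circle.

Suppose $\Sigma$ is nonsingular, which is equivalent to $\mathrm{KGV}(A)<\infty$. Then $|G(A)|=[\mathbb Z^d:\Lambda]<\infty$. The lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) states that

$$m^{d/2}\,\mathbb P(S_m=z)=[\mathbb Z^d:\Lambda]\;\phi_\Sigma\!\left(\frac{z-\mathbf ES_m}{\sqrt m}\right)+o(1),\tag{7}$$

uniformly on the coset of $\Lambda$ that carries $S_m$. Here $\phi_\Sigma$ is the centred Gaussian density.

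Let $\zeta_m$ be minus the logarithm of the left side of (7), evaluated at $z=S_m$. It is bounded below and converges in law. Splitting according to whether $|S_m-\mathbf ES_m|>t\sqrt m$ gives $\mathbb P(\zeta_m>t)=O(t^{-2}+t^de^{-t})$ for $t\ge1$. So $\zeta_m$ is uniformly integrable, and the entropy satisfies
$$H(S_m)=\tfrac12\log\det(2\pi em\Sigma)-\log|G(A)|+o(1).$$
The same formula applies to each single file, with index one. Subtracting the joint entropy from the sum of the marginal entropies proves the claim.

If $\Sigma$ is singular, then $S_m$ is determined by $d-1$ of its coordinates. Its entropy is at most $\frac{d-1}2\log m+O(1)$, while the marginal entropies sum to $\frac d2\log m+O(1)$. Hence $I_m(A)\to\infty$. ■

### A.2 Proof of Lemma 10

We use the following result (Bai and Hsing, 2005; for general spaces, Jiao et al., 2025, Theorem 1). For a pair with square integrable density ratio and canonical correlations $\rho_1\ge\rho_2\ge\cdots$, the moment $\mathbf E_QL_m^2$ is the coefficient of $z^m$ in
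$$(1-z)^{-1}\prod_{k\ge1}(1-z\rho_k^2)^{-1}.$$
If $\rho_1<1$, this coefficient increases to $\exp(2\,\mathrm{KGV})$.

Let $(X,Y)$ be a pair with bounded density ratio. We claim that $\limsup_mI(\hat X;\hat Y\mid\hat A)$ can be made arbitrarily small by the choice of a finite-valued $A=A(X)$.

First suppose $\rho_1<1$. Put $L_m^A=\mathbf E_Q[L_m\mid\hat A,\hat Y]$, which is the likelihood ratio for $(A,Y)$. By orthogonality,
$$\mathbf E_Q(L_m-L_m^A)^2\to e^{2\mathrm{KGV}(X,Y)}-e^{2\mathrm{KGV}(A,Y)}.$$
The right side tends to zero under refinement, by continuity of $\det_2$. For every $\delta>0$ there is $C_\delta$ with
$$|s\log s-t\log t|\le\delta+C_\delta(1+s+t)|s-t|\qquad(s,t\ge0).$$
The claim follows by applying this and Cauchy-Schwarz to
$$I(\hat X;\hat Y\mid\hat A)=\mathbf E_Q\big[L_m\log L_m-L_m^A\log L_m^A\big].$$

In general, consider the events determined almost surely both by $X$ and by $Y$. Their indicators are singular functions, with singular value one, of the compact conditional expectation operator. They therefore form a finite $\sigma$-field, up to null sets. Conditionally on one of its atoms, the density ratio is bounded. Also $\rho_1<1$ on that atom, since $\rho_1$ is attained and the value one would split it.

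Let $A$ refine the atoms. Given the number of records in each atom, the conditional information is a sum over atoms. Each term is bounded in its sample size, and these sizes tend to infinity in probability. So the claim follows from the first case.

Now apply the claim to each pair $(X_i,Y_i)$, whose density ratio need not be bounded by the bound on $p$ alone. To arrange boundedness, we use the following observation in its place: if $p\le M$, then this ratio is $r=p/p_{[n]\setminus i}$, and
$$\int r^2\,dP_i\,dP_{[n]\setminus i}=\int\frac{p^2}{p_{[n]\setminus i}}\,dQ\le M\int\frac{p}{p_{[n]\setminus i}}\,dQ\le M.$$
The proof of the claim used boundedness only to obtain square integrability, which is also preserved by conditioning on an atom. The claim therefore holds for $(X_i,Y_i)$.

By Lemmas 8 and 9, for every $\delta>0$ there is a quantisation such that $\limsup I_m\le J(A)+\delta$ for all its refinements $A$. Since $G(A)$ embeds in $G(P)$, Lemma 3 gives $\limsup I_m\le J(P)$. It also gives $\limsup I_m<\infty$. Theorem 6(a) completes the proof. ■

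### A.3 Proof of Lemma 11

We may assume that $\mathbf E[1_T\log D_\tau]$ is finite. Let $\mathcal T$ be the set of true records in $T$, viewed as candidates, together with their times. Given the shuffled files, $\mathcal T$ has density
$$w(\mathcal T)=\frac{Z'}{Z}\prod_{e\in\mathcal T}p(e)$$
with respect to counting measure for the candidates and Lebesgue measure for the times. Here $Z'$ is the sum (1) over the remaining entries, using only candidates outside $T$.

We compare $w$ with the law of a random guess. Run time downwards. Select each candidate $e$ whose entries are all still unused at rate
$$\gamma_t(e)=\frac{u_{[n]}(e)\,1\{e\in T,\ s(e)<t<s(e)+1\}}{D_t(e)\prod_iF_{i,t}(e_i)}.$$
We take the rate to be zero if some $F_{i,t}(e_i)$ vanishes. On its support it is at most $1/(t-s(e))$, so the procedure is well defined. It produces $\mathcal T$ with density
$$\tilde w(\mathcal T)=e^{-\Xi}\prod_{e\in\mathcal T}\gamma_{\tau(e)}(e),\qquad\Xi=\int_0^\infty\sum_{e\text{ unused at }t}\gamma_t(e)\,dt.$$
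Since $\mathbf E\log(\tilde w/w)\le0$,

$$\mathbf E\log Z\le\mathbf E\log Z'+\mathbf E\,\Xi+m\,\mathbf E\Big[1_T\log\Big(m^{n-1}D_\tau\prod_iF_{i,\tau}\Big)\Big].\tag{8}$$

We evaluate the terms in turn. Along the true $\mathcal T$, the entries unused at time $t$ are those of records with $\tau\le t$. As in (2), the candidates they form have mean density at most
$$m^n\sum_\pi\prod_{R\in\pi}u_RF_{R,t}\le m^nD_t\prod_iF_{i,t}.$$
Hence $\mathbf E\,\Xi\le m(1-\beta)$.

Write $b_i=F_{i,0}=P(T^c\mid X_i)$. By (4),
$$\mathbf E[1_T\log F_{i,\tau}]=-(1-\beta)-\mathbf E[b_i\log b_i].$$

The density ratio of $P'$ is $\beta^{n-1}p\,1_{T^c}/\prod_ib_i$. Given their number $N$, the remaining records are a sample from $P'$. Therefore
$$\mathbf E\log Z'=\mathbf EI_N(P')+(n-1)\big(\mathbf E\log N!-m\beta\log\beta\big)+m\sum_i\mathbf E[b_i\log b_i].$$

Substitute these into (8), and subtract $(n-1)\log m!$. The terms in $b_i$ cancel. What remains is the asserted inequality with the extra term $(n-1)\Delta(\beta)$, where
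$$\Delta(\beta)=\mathbf E\log N!-\log m!-m\beta\log\beta+m(1-\beta)(\log m-1).$$

We have $\Delta(1)=0$. With $N'\sim\mathrm{Bin}(m-1,\beta)$,
$$\Delta'(\beta)=m\big(\mathbf E\log(1+N')-\log(m\beta)\big).$$
This is non-negative by Jensen's inequality, because $\mathbf E(1+N')^{-1}\le(m\beta)^{-1}$. Thus $\Delta(\beta)\le0$. ■

### A.4 Proof of Lemma 12

Let $\mu=\sum_iP_i$ on the disjoint union of the $\mathcal X_i$. For a subset $W$ put $\Gamma(W)=\sum_{i\ne j}P(X_i\in W,X_j\in W)$. By Cauchy-Schwarz,
$$\Gamma(W)\le\mu(W)\Big(\sum_{i\ne j}\int_{W\times W}p_{ij}^2\,dQ_{ij}\Big)^{1/2}.$$
Since the $p_{ij}$ are square integrable, there is $\delta>0$ such that

$$\mu(W)\le\delta\quad\Longrightarrow\quad\Gamma(W)\le\tfrac\varepsilon2\,\mu(W).\tag{9}$$

*The set $B$.* Let $\gamma=P(p>M)$, with $M$ so large that $3n^2\gamma/\varepsilon^2\le\delta$. Start from $B_0=\emptyset$. Let $B_{l+1}$ consist of the points $y\in\mathcal X_i$, for any $i$, with
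$$P\big(p>M\text{ or another coordinate lies in }B_l\mid X_i=y\big)>\varepsilon.$$
These sets increase with $l$ and decrease with $M$. Integrating over $B_{l+1}$ gives
$$\varepsilon\mu(B_{l+1})\le n\gamma+\min\{n\mu(B_l),\,\Gamma(B_{l+1})\}.$$

Suppose $\mu(B_l)\le2n\gamma/\varepsilon$. The first bound in the minimum gives $\mu(B_{l+1})\le\delta$. The second, with (9), then gives $\mu(B_{l+1})\le2n\gamma/\varepsilon$. So $B=\bigcup_lB_l$ has measure at most $2n\gamma/\varepsilon$, and $P(T)\to0$. Property 1 follows by monotone convergence. Under (U), $B_1$ is null for large $M$, and hence so is every $B_l$.

*The levels.* Put $W_0=B$. Let $W_{l+1}$ consist of the points $y\in W_l$ given which another coordinate lies in $W_l$ with probability above $\varepsilon$. By (9),
$$\mu(W_{l+1})\le\Gamma(W_l)/\varepsilon\le\mu(W_l)/2.$$
Assign level $l$ to $W_l\setminus W_{l+1}$. This covers almost all of $B$, and proves property 2.

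*The KGV of $P'$.* The functions $b_i=P(T^c\mid X_i)$ vanish on $B$ and are at least $1/2$ elsewhere. So the density ratio of $P'$ is at most $2^nM$.

The map $f\mapsto f\sqrt{b_i/\beta}$ embeds $L^2(P_i')$ isometrically in $L^2(P_i)$. Under these embeddings, the operator of $P'$ has kernels
$$\frac{p_{ij}\,P(T^c\mid X_i,X_j)}{\sqrt{b_ib_j}}-\frac{\sqrt{b_ib_j}}{\beta},$$
read as zero when either argument is in $B$. They converge in measure to $p_{ij}-1$, and are eventually dominated by $2(p_{ij}+1)$. They therefore converge in $L^2$, and $\mathrm{KGV}(P')\to\mathrm{KGV}(P)$. By Lemma 10, $G(P')$ is finite for large $M$.

*The group of $P'$.* We now show the dependence on $M$, with $P'_\infty=P$ and $B_\infty=T_\infty=\emptyset$. For $M\le M'\le\infty$, restriction maps $G(P'_{M'})$ to $G(P'_M)$. We claim it is injective.

An element of the kernel has a representative with $\chi_i=1$ outside $B_M$. Its product is then one almost surely under $P'_{M'}$. Let $W\subseteq B_M\setminus B_{M'}$ be the set of points where it differs from one. A record outside $T_{M'}$ with one coordinate in $W$ must have a second. By property 1 and (9),
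$$(1-\varepsilon)\mu(W)\le\Gamma(W)\le\tfrac\varepsilon2\mu(W).$$
So $W$ is null, which proves the claim.

It follows that $|G(P'_M)|$ is eventually a constant $r\ge|G(P)|$. From then on, the restrictions between finite indices are bijections. Normalise a character of $P'_M$ so that $\chi_i^r=1$. It extends consistently to every finite $M'$, and the extensions still take values in the $r$th roots of unity. Since $P(T_{M'})\to0$, they define a character of $P$. Hence $|G(P)|=r$, and property 3 is proved. ■

### A.5 Proof of Lemma 13

Put $K=\varepsilon^{-1/4}$. In this proof $R\prec S$ means $R\subsetneq S$ and $|R|\ge2$. Define
$$E_S=\{1/m\le u_S\le K,\ \ u_R\le\varepsilon\min(u_S,1)\text{ for all }R\prec S\},$$
$$v_S=\theta u_S1_{E_S},\qquad z_S=\frac{\theta u_S1\{u_S>K\}}{\prod_{R\prec S}(1+u_R)}.$$

Write $\langle\varphi\rangle_S=m^{|S|-1}\int\varphi\,dQ_S$, so that $\langle u_S\varphi\rangle_S=\mathbf E\varphi$. Sums over $S$ run over $\mathcal S$. Let $\sigma=\sum_S\mathbf E\min(u_S,1)$. Then
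$$m\sigma\le4\sum_S\Psi_{m,S},\qquad\langle v_S^2\rangle_S\le\theta^2K\sigma.$$
We take $m$ large throughout.

**Step 1: a test function.** For $x\in\mathcal X_i$ let
$$W(x)=\sum_S\ \sum_{f\text{ candidate on }S\setminus i}(v_S+z_S)(x,f).$$
This depends on the data only through $\hat X_{<i}$. Let $W_0(x)$ be the part of the sum that uses no entry of record 1, and put $a(x)=\mathbf EW_0(x)$. By (2) and (6),
$$a(x)\le\mathbf EW(x)\le C\theta\sum_SP(u_S\ge1/m\mid X_i=x)\le\varepsilon',$$
where $\varepsilon'=C\varepsilon\le1/2$.

Draw $X'$ afresh from $P_i$ conditioned on the cell $A_i^1$. The information $\mathcal I=I(X_i^1;\hat X_{<i}\mid A_i^1)$ is the divergence between the laws of $(X_i^1,\hat X_{<i})$ and $(X',\hat X_{<i})$. We use the variational inequality (see Nguyen et al., 2010)
$$D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\ge\mathbf E_{\mathbb P}\log h-\mathbf E_{\mathbb Q}(h-1),\qquad h>0,$$
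with $h=1+W-a$.

The variable $X'$ is independent of records $2,\dots,m$. So the subtracted term is $\mathbf E(W-W_0)(X')$. Given all the records, $X'$ has $P_i$-density at most $1/\alpha$, where $\alpha$ is the smallest positive cell probability. Each candidate uses at most $n$ records. By symmetry among the records, the subtracted term is therefore at most
$$\frac n{\alpha m}\int\mathbf EW(x)\,dP_i(x)\le\frac C{\alpha m}\sum_SP(p_S\ge m)=o(1/m).$$

Let $Y=(W_0-a)(X_i^1)$ and $\Theta=\sum_S(v_S+z_S)(X^1_S)$. Given $X_i^1$, these are independent and $Y$ has mean zero. Also $h(X_i^1)\ge1+Y+\Theta$. The map $y\mapsto\log(1+\Theta/(1+y))$ is convex, so Jensen's inequality gives

$$\mathcal I\ge\mathbf E\log(1+\Theta)-\mathbf Eg(Y)-o(1/m).\tag{10}$$

**Step 2: a variance bound.** Write $x=X_i^1$. Let $\sum_fv_f$ be the part of $W_0(x)$ that comes from the weights $v_S$, with the set $S$ included in the index $f$. We claim that

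$$\mathbf E\operatorname{Var}\Big(\sum_fv_f\,\Big|\,x\Big)\le\sum_S\langle v_S^2\rangle_S+C\theta^2\sqrt\varepsilon K\sigma.\tag{11}$$

The left side is at most the sum of $\mathbf Ev_fv_{f'}$ over pairs that share a record. Group the pairs by their pattern of coincident records. There are at most $C$ patterns.

Suppose a pattern has $d\ge1$ shared records, and $f$ uses $d_1$ further records. Put
$$w=m^{d_1}\mathbf E[v_f\mid x,\text{shared records}],\qquad\|w\|^2=m^d\,\mathbf Ew^2,$$
and define $w'$ from $f'$ in the same way. The pattern contributes at most $\|w\|\|w'\|$.

Let $R$ be the set of coordinates that $f$ takes from shared records. A record supplying a block $R'$ of two or more coordinates contributes a density factor $u_{R'}$, as in (2). On $E_S$ this factor is at most $\varepsilon$. There are three cases.

(i) If $R\ne S\setminus i$, then
$$w\le m^{|S|-1-|R|}\int v_S\,dQ_{S\setminus(R\cup i)}\le\theta u_{R\cup i}.$$
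Use the first bound for one factor of $w^2$ and the second for the other. Since $R\cup i\prec S$,
$$\|w\|^2\le\theta\langle v_Su_{R\cup i}\rangle_S\le\theta^2\varepsilon\sigma.$$

(ii) If $R=S\setminus i$ and some record supplies two coordinates to $f$, then $\|w\|^2\le\varepsilon\langle v_S^2\rangle_S\le\theta^2\varepsilon K\sigma$.

(iii) Otherwise, $\|w\|^2=\langle v_S^2\rangle_S\le\theta^2K\sigma$.

So a pattern contributes at most $\theta^2\sqrt\varepsilon K\sigma$, unless both candidates are of type (iii). Among those patterns, the ones with $f=f'$ give the main term of (11).

In each remaining pattern, some record supplies coordinate $j$ to $f$ and a different coordinate $j'$ to $f'$. Integrate over this record first, splitting $p_{jj'}$ at height $m$. With norms taken in the single variable concerned, the integral is at most
$$m\|v_f\|_1\|v_{f'}\|_1+\omega_m\|v_f\|_2\|v_{f'}\|_2,\qquad\omega_m=\big\|p_{jj'}1\{p_{jj'}>m\}\big\|_{L^2(Q_{jj'})}\to0.$$
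Multiply by $m^d$ and take expectations. The first term is bounded as in case (i), with $d-1\ge1$ shared records, and so is at most $\theta^2\varepsilon\sigma$. The second is at most $\omega_m\theta^2K\sigma$. This proves (11).

**Step 3: the cost of false candidates.** Write $Y=Y_1+Y_2$, where $Y_1=\sum_fv_f-a(x)\ge-\varepsilon'$, and $Y_2\ge0$ collects the weights $z_S$. Since $g'\le1$, we have $g(Y)\le g(Y_1)+Y_2$. By (2),
$$\mathbf EY_2\le\theta\sum_SP(u_S>K)\le\theta\sigma.$$
Also $\mathbf E[Y_1\mid x]=-\mathbf E[Y_2\mid x]\in[-\varepsilon',0]$. So $\mathbf EY_1^2$ exceeds the left side of (11) by at most $\varepsilon'\theta\sigma$.

Let
$$k(y)=y^2/2-g(y)=\int_0^y\frac{t^2}{1+t}\,dt.$$
This function is increasing and superadditive on $[0,\infty)$, and $k(y)\ge-\varepsilon'y^2$ on $[-\varepsilon',0]$. If $Y_1\ge0$, then $Y_1\ge\sum_f(v_f-\varepsilon')_+$. If $Y_1<0$, then every $v_f\le\varepsilon'$. In either case,
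$$g(Y_1)\le(\tfrac12+\varepsilon')Y_1^2-\sum_fk\big((v_f-\varepsilon')_+\big).$$

In the last sum, keep only candidates whose entries come from distinct records. For each $S$ there are $(1-O(1/m))m^{|S|-1}$ of these, and $(x,f)$ has law $Q_S$. Using $k((v-\varepsilon')_+)\ge k(v)-\varepsilon'v^2$ together with (11), we obtain

$$\mathbf Eg(Y)\le\sum_S\Big(\langle g(v_S)\rangle_S+\theta P(u_S>K)\Big)+C\theta\varepsilon^{1/4}\sigma.\tag{12}$$

**Step 4: the gain from the true record.** The maximum of non-negative numbers is at least their sum minus their pairwise minima. Since $v_S+z_S\le u_S$,
$$\log(1+\Theta)\ge\sum_S\log(1+v_S+z_S)-\sum_{R\ne S\text{ in }\mathcal S}\min(\ell_R,\ell_S).$$
By (10) and (12), it remains to bound the expectation of
$$\Phi_S=\log(1+v_S+z_S)-g(v_S)/u_S-\theta1\{u_S>K\}.$$

On $E_S$, this is a concave function of $\theta$ which equals $0$ at $\theta=0$ and $\psi(u_S)$ at $\theta=1$. Hence $\Phi_S\ge\theta\psi(u_S)$ there.

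On $\{u_S>K\}$, concavity gives $\log(1+z_S)\ge\theta\big(\ell_S-\sum_{R\prec S}\ell_R\big)_+$. Since $\psi(u_S)=\ell_S-1+\ell_S/u_S$,
$$\Phi_S\ge\theta\Big(\psi(u_S)-\frac{\log(1+K)}K-\sum_{R\prec S}\min(\ell_R,\ell_S)\Big).$$

Elsewhere $\Phi_S=0$, and either $u_S<1/m$ or $u_R>\varepsilon u_S/K$ for some $R\prec S$. On this set,
$$\psi(u_S)\le\min(u_S,1/m)+\frac K\varepsilon\sum_{R\prec S}\min(\ell_R,\ell_S).$$

Finally, $mu_S\to0$ pointwise because $|S|\ge3$. Dominated convergence gives $m\,\mathbf E\min(u_S,1/m)\to0$. For pairs $R$ it gives $\Omega_{R,S}\le\mathbf E\min(p_R,mu_S)\to0$, since $\mathbf Ep_R<\infty$. Also $\log(1+K)/K\le C\varepsilon^{1/5}$. Multiplying (10) by $m$ and collecting these bounds proves the lemma. ■

## References

F. Bach and M. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

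C. R. Baker. Mutual information for Gaussian processes. *SIAM Journal on Applied Mathematics*, 19(2):451–458, 1970.

A. Bhangale, S. Khot, and D. Minzer. On approximability of satisfiable k-CSPs: I. In *STOC*, 2022.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, New York, 1976.

M. H. DeGroot, P. I. Feder, and P. K. Goel. Matchmaking. *Annals of Mathematical Statistics*, 42:578–593, 1971.

S. Eberhard, F. Manners, and R. Mrazović. An asymptotic for the Hall–Paige conjecture. *Advances in Mathematics*, 404, 2022.

K. Fukumizu, A. Gretton, X. Sun, and B. Schölkopf. Kernel measures of conditional dependence. In *NIPS*, volume 20, 2008.

A. Gretton, R. Herbrich, A. Smola, O. Bousquet, and B. Schölkopf. Kernel methods for measuring independence. *Journal of Machine Learning Research*, 6:2075–2129, 2005.

B. Hu and J. C. Príncipe. The normalized cross density functional: A framework to quantify statistical dependence for random processes. arXiv:2212.04631, 2022.

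S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

N. Linial and Z. Luria. An upper bound on the number of high-dimensional permutations. *Combinatorica*, 34:471–486, 2014.

P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation*, 84:404–414, 2014.

X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56:5847–5861, 2010.

J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77:161–164, 1997.

B. Simon. *Trace Ideals and Their Applications*. American Mathematical Society, second edition, 2005.

R. Tripathi. On the partition function of a class of Mallows model. arXiv:2605.03647, 2026.

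R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
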